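# Communication Limits of Federated Learning with Deterministic Multilevel Gradient Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) is limited by uplink traffic. The Adaptive Quantized Gradient (AQG) method of Mao et al. reduces it by letting clients choose the bit-width of each upload, with reported savings of 25%–50% over a fixed width. This paper determines how large the worst-case saving can be and how many widths it requires, up to constant factors.

The results concern deterministic protocols whose clients evaluate their losses only at the broadcast models. The $M$ local losses are convex, and their sum is smooth and strongly convex with a fixed condition number. The dimension $d$ is at least of order $M\log(1/\varepsilon)$ plus the number of rounds. A parameter $H\in[2,\log M]$ bounds the average logarithmic size of the local gradient changes. If each client has $q$ preset widths and may skip uploads, then reaching accuracy $\varepsilon$ in the $\Theta(\log(1/\varepsilon))$ rounds of gradient descent takes
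$$\Theta\big(Md\,H^{1-1/q}(\log M)^{1/q}\log(1/\varepsilon)\big)$$
bits. The lower bound allows any deterministic quantizer, selection criterion and server optimizer. At constant $H$, adaptive precision therefore saves a factor $\Theta(\log M)$ over one width and $\Theta(\sqrt{\log M})$ over two, and the full saving takes $\Theta(\log\log M)$ widths. The tradeoff for larger round budgets is also determined. Determinism is essential: with stochastic rounding, one constant width suffices for mean-square accuracy.

## 1 Introduction

In FL, clients repeatedly send high-dimensional gradients to a server. This traffic can be reduced by quantizing the gradients [1], by quantizing only their changes [2], and by skipping uploads that carry little news [3]. The Lazily Aggregated Quantized (LAQ) method [4] combines these ideas at one fixed bit-width. AQG [5] lets the width vary, over either $\{1,\dots,b_{max}\}$ or $\{\lceil b_{max}/2\rceil,b_{max}\}$, and saves 25%–50% over LAQ in experiments. Later work analyzes further adaptive rules [6, 7, 8]. These results concern particular algorithms, and leave open whether a better fixed-width method could do equally well.

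Existing lower bounds do not answer this question. Tsitsiklis and Luo [9], for two parties, and Korhonen and Alistarh [10], for $M$ parties, give bounds of order $Md\log(1/\varepsilon)$. These hold for general protocols, but do not depend on how the bits are divided into messages. Lin et al. [11] study the best convergence rate at a fixed width. Acharya et al. [12] ask whether adapting the quantizer helps in stochastic optimization, under a fixed budget per query.

This paper determines the worst-case uplink cost of deterministic first-order protocols as a function of the number of widths $q$ and the number of rounds $K$. Take convex local losses, a fixed global condition number and a sufficiently large dimension, and write $\ell=\log(1/\varepsilon)$. For $K$ at least a sufficiently large multiple of $\ell$, the cost is
$$\Theta\left(MdH\ell\cdot\max\left\{1,\ \frac{\ell}{K}\Big(\frac{\log M}{H}\Big)^{1/q}\right\}\right).$$
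The transmission reduction of adaptive precision can thus reach $1-\Theta(1/\log M)$, and cannot exceed this order in this model. For $H=\log M$, the lower bound exceeds the order given in [9, 10] by a factor $\log M$, in the narrower deterministic first-order model to which LAQ and AQG belong.

The lower bound combines the resisting oracle of Nemirovski and Yudin [13] with Yao's rectangle property [14]. The difficulty is to align the rounding errors of many convex clients without increasing the global smoothness constant. This is done in Lemma 2, the main new step. The matching algorithm uses known ingredients: quantized innovations [2, 4], a shrinking grid [15], Elias coding [1] and geometrically spaced message sizes.

Section 2 gives the model and motivations. Section 3 presents the matching algorithm, and Section 4 states the bounds. Section 5 compares precision schemes and Section 6 concludes. Proofs are in the appendix.

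**Notation.** Norms are Euclidean or operator norms, and $\log$ has base 2. Table 1 lists the main symbols.

*Table 1. Notations*

| Symbol | Meaning |
|---|---|
| $M,\ d,\ K$ | number of clients, dimension, number of rounds |
| $q$ | number of nonzero widths available to a client |
| $\kappa=L/\mu$ | condition number of the global loss |
| $H$ | heterogeneity bound in Assumption 3 |
| $\ell$ | $\log(1/\varepsilon)$ |
| $\Gamma$ | $(\log M/H)^{1/q}$, equal to 1 for $q=\infty$ |
| $\mathcal B_q(K)$ | least worst-case number of uploaded bits |

## 2 System Overview and Motivations

### 2.1 Federated Learning System

There are $M\ge4$ clients with losses $f_m:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $f=\sum_m f_m$.

**Assumption 1.** *Each $f_m$ is convex and differentiable, and $\|\nabla f_m(0)\|\le G/M$.*

**Assumption 2.** *The sum $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.*

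As in [5], smoothness is imposed only on the sum. For $\theta\ne\theta'$, define
$$h_m(\theta,\theta')=\frac{M\,\|\nabla f_m(\theta)-\nabla f_m(\theta')\|}{L\,\|\theta-\theta'\|}.$$

**Assumption 3.** *For all $\theta\neq\theta'$, $\ \frac1M\sum_m\log\big(2+h_m(\theta,\theta')\big)\le H$.*

Let $\mathcal F(H)$ be the class of instances satisfying Assumptions 1–3. Every instance has $\|\theta^*\|\le G/\mu$.

Identical clients satisfy Assumption 3 with $H=2$. At the other extreme, Assumptions 1 and 2 make each $f_m$ convex and $L$-smooth. Summing the cocoercivity inequalities of the $f_m$ gives
$$\sum_m\|\nabla f_m(\theta)-\nabla f_m(\theta')\|^2\le L^2\|\theta-\theta'\|^2.\tag{1}$$
Hence $h_m\le M$, and the average of the $h_m$ is at most $\sqrt M$. By Jensen's inequality, Assumption 3 is automatic for $H=\log M$.

A **deterministic protocol** has $K$ rounds.

1. In round $k$, the server broadcasts a model $\theta^k$, which is any function of the earlier messages.
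2. Client $m$ sends a binary string, possibly empty. The string is any function of all messages from earlier rounds and of $f_m(\theta^i),\nabla f_m(\theta^i)$ for $i\le k$.
3. After round $K$, the server outputs $\theta^{K+1}$.

These functions are defined on all inputs and may depend on all parameters of the class. The downlink is free, and the server sees message lengths at no cost. The protocol **solves** $\mathcal F(H)$ if $\|\theta^{K+1}-\theta^*\|\le\varepsilon G/\mu$ on every instance.

A message of $bd$ bits has **width** $b$. A protocol is **$q$-level** if each client has a preset menu of at most $q$ positive widths. Menus may differ between clients, widths need not be integers, and skipping is always allowed. Thus LAQ is 1-level and Two-level AQG is 2-level.

Let $\mathcal B_q(K)$ be the least worst-case total number of uploaded bits over $q$-level protocols that solve $\mathcal F(H)$. The case $q=\infty$ places no restriction on widths.

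### 2.2 Motivations

First, the available experiments do not isolate the value of adaptivity. In three of the four settings in Table 2 of [5], Two-level AQG spends at most 2.03 bits per coordinate per upload. It therefore almost always uses its lower width of 2 bits. Showing that a second width is needed requires a lower bound against all one-width protocols.

Second, heterogeneous clients can need very different precisions. Suppose that $n$ clients have nearly orthogonal gradient changes of norm $1/\sqrt n$. Their sum has norm about 1, but deterministic errors of relative size $2^{-b}$ may add up to $2^{-b}\sqrt n$. This suggests that these clients need order $\log n$ bits, while the others need only a few. Section 4 proves that no deterministic protocol avoids this cost.

## 3 Ladder AQG: Adaptive Quantization with $q$ Levels

Let $q$ be finite. Ladder AQG performs $N=\lceil2\kappa\ln(1/\varepsilon)\rceil$ gradient steps. It assumes $K\ge N$ and gives each step $s=\lfloor K/N\rfloor$ rounds. Set
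$$r_t=\frac G\mu\Big(1-\frac1{2\kappa}\Big)^t,\qquad\delta_t=\frac{\mu r_t}{2M}.$$
The server and client $m$ share a stored gradient $\hat g_m^t$. At step $t$, with model $\theta_t$, the client's innovation is $\Delta_m^t=\nabla f_m(\theta_t)-\hat g_m^{t-1}$.

### 3.1 Precision Selection Criterion

Let $A=8+4\log(6\kappa)$. All clients use the menu
$$w_i=\lceil AH\Gamma^i/s\rceil,\qquad i=1,\dots,q.$$
Client $m$ selects the least $i\ge1$ such that
$$b_m^t:=2+2\log\big(1+\|\Delta_m^t\|/\delta_t\big)\le AH\Gamma^i.\tag{2}$$

### 3.2 Quantization Scheme

The client rounds $\Delta_m^t$ to a nearest point $(2\delta_t/\sqrt d)\,z$ with $z\in\mathbb Z^d$. The error has norm at most $\delta_t$. Rounding to a nearest integer at most doubles absolute values, so
$$\frac1d\sum_j|z_j|\le\frac{\|z\|}{\sqrt d}\le\frac{\|\Delta_m^t\|}{\delta_t}.$$
Each $z_j$ is encoded by a sign bit and the Elias gamma code of $|z_j|+1$. This takes at most $2+2\log(1+|z_j|)$ bits. By Jensen's inequality, the whole codeword has at most $b_m^td$ bits. The code is prefix-free, so padding does not affect decoding.

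**Algorithm 1: Ladder AQG**

Initialize $\theta_0=0$ and $\hat g_m^{-1}=0$. For $t=0,\dots,N-1$:

1. The server broadcasts $\theta_t$ for $s$ rounds.
2. Client $m$ computes $z$ and selects $i$ by (2).
3. If $z=0$, it skips. Otherwise it sends its codeword in at most $s$ messages of width $w_i$, padding the last.
4. Both sides set $\hat g_m^t=\hat g_m^{t-1}+(2\delta_t/\sqrt d)z$.
5. The server sets $\theta_{t+1}=\theta_t-\frac1L\sum_m\hat g_m^t$.

Output $\theta_N$.

### 3.3 A Randomized Variant

For comparison, consider unbiased rounding in the manner of [1, 2]. Let $\eta=(704\kappa)^{-1/2}$. The client finds the least integer $i\ge0$ with $2^i\delta_t\ge\eta\|\Delta_m^t\|$. It rounds each coordinate independently and without bias to an adjacent multiple of $2^i\delta_t/\sqrt d$. It then sends $i$ and the Elias codeword in one message, padded to a fixed width. Each step takes one round.

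## 4 Convergence and Lower Bound Analysis

### 4.1 Convergence Guarantee

**Lemma 1.** *Under Assumptions 1–3, with $2\le H\le\log M$ and $K\geq N$, criterion (2) always selects some $i\le q$. Algorithm 1 solves $\mathcal F(H)$ and uploads at most $2AMHdN(1+\Gamma/s)$ bits.*

### 4.2 Lower Bound with Strongly Convex Loss

The hard instances are built from vectors with independent digits at $J$ scales. Define
$$\mathbb S=\{\pm D^{-1/2}\}^D,\qquad\Omega=\mathbb S^J,\qquad a(\omega)=\sum_{j=0}^{J-1}32^j\xi_j\quad\text{for }\omega=(\xi_0,\dots,\xi_{J-1})\in\Omega.$$
A **cell** is a product $C_1\times\dots\times C_n\subseteq\Omega^n$. Its side $C_m$ is **large** if $|C_m|\ge e^{-JD/64}|\Omega|$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1024^{J-1}\le n\le D/200$. Partition $\Omega^n$ into cells, and assign to each cell a subspace $U\subseteq\mathbb R^D$ of dimension at most $D/200$. Suppose that the cell of a uniformly random point has at least $n/4$ large sides in expectation.*

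*Then there are a cell, a point $(\omega_1,\dots,\omega_n)$ in it, and a unit vector $u$ orthogonal to its subspace, such that the vectors $a_m=a(\omega_m)$ satisfy*
$$\frac1n\sum_ma_ma_m^\top\preceq24^2I,\qquad\frac1n\sum_m\langle a_m,u\rangle\ge c_0.\tag{3}$$

In the application, a cell is a set of instances that the server cannot yet distinguish, and $U$ is spanned by its queries. The first inequality preserves global smoothness. The second moves the minimizer in a direction that the server has not queried.

A **design** is a collection of disjoint client groups, with sizes $n_i$ and integer depths $J_i\ge1$, such that
$$1024^{J_i-1}\le n_i,\qquad\sum_i\frac{n_i}M\Big(10J_i+\log\frac M{n_i}\Big)\le\frac H5.\tag{4}$$

**Lemma 3.** *There is $\lambda\in(0,1/2]$, depending only on $\kappa$, for which the following holds. Let $H\ge2$, and let $T\ge1$ be an integer with $\lambda^T>2\varepsilon$. Put $D=\lfloor d/2\rfloor$ and assume*
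$$\max\{M,K+1\}\le D/200,\qquad1+T(M+1)+K\le d/2.\tag{5}$$
*Fix a design, and assign one of its groups to each phase $t=1,\dots,T$.*

*For every deterministic protocol solving $\mathcal F(H)$, there are a quadratic instance in $\mathcal F(H)$ and rounds $0=\tau_0<\tau_1<\dots<\tau_T\le K$ with this property: during rounds $\tau_{t-1}+1,\dots,\tau_t$, more than half of the group of phase $t$ send more than $JD/200$ bits each, where $J$ is the depth of that group.*

The cost recurs in every phase, so a long message in one phase cannot pay for the next. This is why the number of widths matters.

**Theorem 1.** *For each $\kappa>1$ there are $c,C>0$ such that the following holds. Let $M\ge4$, $2\le H\le\log M$, $\ell\ge C$, $K\ge C\ell$ and $d\ge C(M\ell+K)$. Then for every $q\in\{1,2,\dots\}\cup\{\infty\}$,*
$$c\,\Phi\le\mathcal B_q(K)\le C\,\Phi,\qquad\Phi=MdH\ell\cdot\max\left\{1,\frac\ell K\Big(\frac{\log M}H\Big)^{1/q}\right\}.$$

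The next theorem bounds the largest width from below. It also shows that choosing a common menu during training does not help when $q$ is fixed.

**Theorem 2.** *Fix $\kappa>1$ and a finite $q$. There are $c,C>0$, depending on $\kappa$ and $q$, such that the following holds under the conditions of Theorem 1 and $M\ge C$. Consider a deterministic protocol solving $\mathcal F(H)$.*

*(a) If all its widths are at most $b_{max}$, then $Kb_{max}\ge c\,\ell\log M$.*

*(b) Suppose that in each run all clients together use at most $q$ distinct positive widths, which may depend on the run. Then the protocol uploads at least $c\,\Phi$ bits on some instance.*

Neither theorem extends to randomized protocols with a mean-square guarantee.

**Proposition 1.** *Under Assumptions 1 and 2, let $\ell\ge1$ and $d\ge CM\ell$ for a sufficiently large $C=C(\kappa)$. The variant of Section 3.3 needs one width, depending only on $\kappa$, and satisfies $\mathbb E\|\theta_N-\theta^*\|^2\le(\varepsilon G/\mu)^2$.*

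## 5 Comparison of Precision Schemes

Table 2 specializes the results to $K=\Theta(\ell)$, the order of the iteration count of gradient descent. Each deterministic row gives the optimum over all protocols with the stated menu.

*Table 2. Worst-case uplink cost under the conditions of Theorem 1.*

| Scheme | Bits divided by $Md\ell$ |
|---|---|
| One width and skipping, as in LAQ | $\Theta(\log M)$ |
| Widths $\{\lceil b_{max}/2\rceil,b_{max}\}$ with the best $b_{max}$ | $\Theta(\log M)$ |
| The best two widths | $\Theta(\sqrt{H\log M})$ |
| The best $q$ widths | $\Theta(H^{1-1/q}(\log M)^{1/q})$ |
| Unrestricted widths | $\Theta(H)$ |
| One width, randomized, mean-square accuracy | $O(1)$ |

The second row follows from the first. Padding every upload to the larger width and adding a flag bit gives a 1-level protocol at no more than four times the cost. The menu of Two-level AQG can therefore gain only a constant factor. An order-optimal pair has widths of order $\sqrt{H\log M}$ and $\log M$.

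The unrestricted cost is attained up to a constant exactly when $q=\Omega(\log(\log M/H))$. For constant $H$, this means $\Theta(\log\log M)$ widths.

The table also qualifies the observation in [5] that heterogeneous data favor adaptive quantization. The gain $\Theta(\log M/H)$ is largest when only a minority of clients can have large gradient changes. If all of them can, then $H=\Theta(\log M)$ and one width is order-optimal.

These comparisons are asymptotic. The constants are not optimized, and they do not predict the savings for the 10 or 18 clients used in [5].

## 6 Conclusion

This paper determines the tradeoff among bits, rounds and precision levels for deterministic first-order FL with convex clients, in high dimension and at a fixed condition number. Adaptive precision can beat every fixed-width protocol by a logarithmic factor, and a geometric ladder of widths is order-optimal. The sharp dependence on $\kappa$ remains open, as do the effects of local training steps and client dropouts.

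## A Mathematical Proof

### A.1 Proof of Lemma 1

Let $e_m^t=\hat g_m^t-\nabla f_m(\theta_t)$, with $\theta_{-1}=\theta_0$. Then
$$\Delta_m^t=\nabla f_m(\theta_t)-\nabla f_m(\theta_{t-1})-e_m^{t-1}.\tag{6}$$
We show by induction that $\|\theta_t-\theta^*\|\le r_t$. This holds at $t=0$.

Suppose it holds through step $t$. Since $r_{t-1}\le2r_t$, we have $\|\theta_t-\theta_{t-1}\|\le3r_t$ and $\|e_m^{t-1}\|\le2\delta_t$. At $t=0$, the latter bound is Assumption 1. Write $h_m=h_m(\theta_t,\theta_{t-1})$, taken as zero if the two points coincide. By (6), $\|\Delta_m^t\|/\delta_t\le2+6\kappa h_m$, so
$$b_m^t\le2+2\log(3+6\kappa h_m)\le\frac A2\log(2+h_m).$$
Since $h_m\le M$, this gives $b_m^t\le A\log M=AH\Gamma^q$. Thus (2) selects some $i\le q$, and the codeword fits in $s$ messages. Assumption 3 also gives $\sum_mb_m^t\le AMH$.

An exact gradient step of size $1/L$ contracts the distance to $\theta^*$ by the factor $1-1/\kappa$. Hence
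$$\|\theta_{t+1}-\theta^*\|\le(1-1/\kappa)r_t+M\delta_t/L=r_{t+1}.$$
This completes the induction, and $r_N\le\varepsilon G/\mu$.

In one step, client $m$ sends at most $(b_m^t+w_i)d$ bits. Minimality of $i$ gives $w_i\le1+(\Gamma/s)(b_m^t+AH)$. Summing over clients gives at most $2AMHd(1+\Gamma/s)$ bits per step. ∎

### A.2 Proof of Lemma 2

We use three standard facts [16, Chapters 2, 4 and 7].

- **Hoeffding's inequality.** For independent uniform signs $\zeta_i$ and $y>0$, $\Pr[\sum_i\alpha_i\zeta_i\ge y]\le\exp(-y^2/(2\sum_i\alpha_i^2))$.
- **Nets.** The unit ball and the unit sphere of $\mathbb R^p$ have $1/4$-nets of size at most $9^p$. The norm of a matrix $X$ is at most twice the maximum of $x^\top Xy$ over such nets of the two spheres.
- **Sudakov's inequality.** There is an absolute $c_S>0$ with the following property. If $Y$ is a finite set with pairwise distances at least $\rho$, and $z$ is a standard Gaussian vector, then $\mathbb E\max_{y\in Y}\langle z,y\rangle\ge c_S\rho\sqrt{\ln|Y|}$.

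**Step 1: random lists.** Draw $(\omega_1,\dots,\omega_n)$ uniformly from $\Omega^n$. Let $C_1\times\dots\times C_n$ be its cell, and let $P$ be the orthogonal projection onto the corresponding $U^\perp$. Independently draw $j$ uniformly from $\{0,\dots,J-1\}$, and put
$$\sigma=32^j,\qquad\Lambda=\big\lfloor e^{D/(8\sigma^2)}\big\rfloor.$$
Since $1\le\sigma^2\le n\le D/200$,
$$\Lambda\le e^{D/8},\qquad\Lambda/4\ge e^{D/(16\sigma^2)}.\tag{7}$$
For each $m$, draw a list of $\Lambda$ independent uniform samples from the elements of $C_m$ whose digits of index greater than $j$ agree with those of $\omega_m$.

A *selection* takes one entry from each list. Given $j$, each of the $\Lambda^n$ choices of list positions yields a selection that is uniform on $\Omega^n$. Indeed, the cell and the higher digits partition $\Omega^n$ into product sets, and the selection is uniform on the part containing the original uniform point.

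**Step 2: all selections have bounded norm.** Consider a uniform point of $\Omega^n$, with digits $\xi_{m,l}$, and a set $I\subseteq\{0,\dots,i\}$ with $i\le J-1$. Let $X_I$ be the $D\times n$ matrix with columns $\sum_{l\in I}32^l\xi_{m,l}$.

For unit vectors $x,y$, the number $x^\top X_Iy$ is a weighted sum of independent signs. Its squared weights sum to at most $2\cdot1024^i/D$. Hoeffding's inequality and the net bound give
$$\Pr\big[\|X_I\|>12\sqrt n\big]\le9^{2D}e^{-9nD/1024^i}\le e^{-4nD/1024^i}.\tag{8}$$

Apply (8) with $i=J-1$ to the digits above $j$, which all selections share. Apply it with $i=j$ to the remaining digits of each selection. The total failure probability is at most
$$e^{-4D}+\Lambda^ne^{-4nD/\sigma^2}\le2e^{-3D}.$$
Outside this failure event, every selection has $\|[a_1,\dots,a_n]\|\le24\sqrt n$. This is the first inequality in (3).

**Step 3: many lists are well separated.** Define the neighborhood of $\xi\in\mathbb S$ as
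$$\{\xi'\in\mathbb S:\|P(\xi'-\xi)\|\le1/4\}.$$
Using a $1/4$-net of the unit ball of $U$, cover this neighborhood by at most $9^{D/200}$ Euclidean balls of radius $\sqrt2/4$. Two points of $\mathbb S$ in one such ball differ in at most $D/8$ coordinates. By Hoeffding's inequality, each ball contains at most a fraction $e^{-9D/32}$ of $\mathbb S$.

A neighborhood therefore has density at most $e^{-D/4}$ in $\mathbb S$. By (7), a union of at most $\Lambda$ neighborhoods has density at most $e^{-D/8}$.

Condition on a cell whose side $C_m$ is large, so that $\omega_m$ is uniform on $C_m$. Let $\nu$ be the conditional law of its $j$-th digit given its higher digits, and let $\pi$ be uniform on $\mathbb S$. The chain rule for relative entropy, in nats, gives
$$\mathbb E\,\mathrm{KL}(\nu\|\pi)=\frac1J\ln\frac{|\Omega|}{|C_m|}\le\frac D{64},$$
where the expectation is over $j$ and the higher digits. With probability at least $1/2$, we thus have $\mathrm{KL}(\nu\|\pi)\le D/32$.

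In that event, data processing shows that every set $E$ with $\pi(E)\le e^{-D/8}$ satisfies
$$\nu(E)\le\frac{\mathrm{KL}(\nu\|\pi)+\ln2}{D/8}\le\frac12.$$
Call a list entry *fresh* if its $j$-th digit lies outside the neighborhoods of the $j$-th digits of all earlier entries. Each entry is fresh with probability at least $1/2$. Hence, with probability at least $1/3$, at least $\Lambda/4$ entries are fresh. Call such a list *rich*.

The vectors $a,a'$ of two fresh entries share their higher digits. The lower digits of each contribute norm at most $\sigma/31$. Therefore
$$\|P(a-a')\|\ge\frac\sigma4-\frac{2\sigma}{31}\ge\frac\sigma6.\tag{9}$$

The expected fraction of rich lists is at least $\frac14\cdot\frac12\cdot\frac13=\frac1{24}$. Since $2e^{-3D}<1/48$, some outcome avoids the failure event of Step 2 and has at least $n/48$ rich lists. Fix this outcome.

**Step 4: a common direction.** Let $z$ be standard Gaussian in $\mathbb R^D$. By (7), (9) and Sudakov's inequality, every rich list satisfies
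$$\mathbb E\max_{a\text{ in the list}}\langle Pz,a\rangle\ge c_S\cdot\frac\sigma6\cdot\frac{\sqrt D}{4\sigma}=\frac{c_S\sqrt D}{24}.$$
For every other list this expectation is nonnegative. With $c_0=\min\{1,c_S/1152\}$,
$$\mathbb E\sum_m\max_{a\text{ in list }m}\langle Pz,a\rangle\ge c_0n\sqrt D\ge c_0n\,\mathbb E\|Pz\|.$$
Since $Pz\ne0$ almost surely, there is a $z$ with $Pz\neq0$ for which the sum of the maxima is at least $c_0n\|Pz\|$. Take $u=Pz/\|Pz\|$ and select a maximizing entry from each list. This selection lies in the cell and satisfies (3). ∎

### A.3 Proof of Lemma 3

Set
$$\gamma=\min\Big\{\frac{\kappa-1}{1154},\ \frac{c_0}{96\cdot578}\Big\},\qquad\lambda=\frac{\gamma c_0}2.$$
In this proof, $S_t,n_t,J_t$ denote the group, size and depth assigned to phase $t$. Fix a unit vector $u_1$. The instance with $T'\le T$ phases is
$$f_m(\theta)=\frac\mu{2M}\|\theta\|^2-\frac GM\langle u_1,\theta\rangle+\sum_{t\le T':\,m\in S_t}\frac{\gamma\mu}{2n_t}\langle u_t-a_{t,m},\theta\rangle^2.\tag{10}$$
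Define
$$\bar a_t=\frac1{n_t}\sum_{m\in S_t}a_{t,m},\qquad W_t=\frac1{n_t}\sum_{m\in S_t}a_{t,m}a_{t,m}^\top.$$
Let $V_0=\mathrm{span}(u_1)$, and let $V_t$ be the span of $u_{t+1}$ and the $a_{t,m}$. The vectors will be chosen so that the $V_t$ are mutually orthogonal and
$$\|u_{t+1}\|=1,\quad\|a_{t,m}\|\le2\cdot32^{J_t-1},\quad W_t\preceq576I,\quad\langle\bar a_t,u_{t+1}\rangle\ge c_0.\tag{11}$$
In particular, $\|\bar a_t\|\le24$.

**Step 1: every such instance is in $\mathcal F(H)$.** Assumption 1 is immediate. Use $(u-a)(u-a)^\top\preceq2uu^\top+2aa^\top$ and the orthogonality of the $V_t$ to obtain
$$\mu I\preceq\nabla^2f\preceq\mu(1+1154\gamma)I\preceq LI.$$

A client outside all groups has $h_m\le1$. For a client in a group of size $n$ and depth $J$, the same argument gives
$$\|\nabla^2f_m\|\le\frac LM+\frac{10L\cdot1024^{J-1}}n,$$
so $2+h_m\le1024^JM/n$. By (4), the average in Assumption 3 is at most $\log3+H/5\le H$.

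**Step 2: the minimizer has a component along $u_{T'+1}$.** Let $p_t=\langle u_t,\theta^*\rangle$, and let $x_t$ be the projection of $\theta^*$ onto $V_t$. For $1\le t\le T'$, projecting $\nabla f(\theta^*)=0$ onto $V_t$ gives
$$x_t=\gamma p_t\bar a_t-\gamma W_tx_t-\gamma\big(p_{t+1}-\langle\bar a_{t+1},x_{t+1}\rangle\big)u_{t+1}.\tag{12}$$
The last term is absent for $t=T'$.

We prove $\|x_t\|\le48\gamma|p_t|$ by backward induction. We always have $|p_{t+1}|\le\|x_t\|$. If $t<T'$, the induction hypothesis also gives
$$|\langle\bar a_{t+1},x_{t+1}\rangle|\le1152\gamma|p_{t+1}|\le\|x_t\|.$$
In either case, (12) yields
$$\|x_t-\gamma p_t\bar a_t\|\le578\gamma\|x_t\|\le\frac{c_0}{96}\|x_t\|.$$
This implies $\|x_t\|\le48\gamma|p_t|$ and closes the induction. Taking the inner product with $u_{t+1}$ then gives
$$|p_{t+1}|\ge\gamma c_0|p_t|-\frac{c_0}{96}\cdot48\gamma|p_t|=\lambda|p_t|.$$

The equation on $V_0$ is $p_1+\gamma(p_1-\langle\bar a_1,x_1\rangle)=G/\mu$, so $|p_1|\ge G/(2\mu)$. Consequently
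$$|\langle u_{T'+1},\theta^*\rangle|\ge\frac G{2\mu}\lambda^{T'}>\frac{\varepsilon G}\mu.\tag{13}$$

**Step 3: the candidates for phase $t$.** Suppose that phases $1,\dots,t-1$ are fixed and that $u_t$ is orthogonal to $\theta^1,\dots,\theta^{\tau_{t-1}}$. Write $n=n_t$, $J=J_t$ and $Q=JD/200$.

By (5), there is a linear isometry $E_t:\mathbb R^D\to\mathbb R^d$ whose range is orthogonal to $V_0,\dots,V_{t-1}$ and to these queries. For each tuple $(\omega_m)_{m\in S_t}\in\Omega^n$, set $a_{t,m}=E_ta(\omega_m)$. Run the protocol on (10) with $T'=t$. The run is defined even if this instance is outside $\mathcal F(H)$.

The new terms have zero value and zero gradient at the earlier queries. Rounds $1,\dots,\tau_{t-1}$ are therefore unchanged.

Call a client of $S_t$ *heavy* once it has sent more than $Q$ bits after round $\tau_{t-1}$. Let $\tau$ be the first round at whose end more than $n/2$ clients are heavy. Put $\tau=K+1$ if there is no such round. Label the tuple by:

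- the round $\tau$;
- all messages sent before round $\tau$;
- if $\tau\le K$, the set of clients that are heavy at the end of round $\tau$.

Given the earlier messages, each client's next message depends only on its own $\omega_m$. By induction over rounds, the tuples with a given label therefore form a cell. The label determines $\theta^1,\dots,\theta^\tau$. Assign to the cell the subspace
$$U=\mathrm{span}\{E_t^\top\theta^k:k\le\tau\},\qquad\dim U\le K+1\le D/200.$$

**Step 4: many sides are large.** Call a client of $S_t$ *light* if it is not heavy at the end of round $\tau-1$. At least $n/2$ clients are light in every run.

Fix $m$ and all entries of the tuple other than $\omega_m$. The label is then determined by the list of messages that $m$ sends in this phase before round $\tau$, together with one bit giving its status after round $\tau$. If $m$ is light, the list has at most $K$ strings of total length at most $Q$. Writing a terminator after each string shows that there are at most $3^{Q+K+1}$ such labels.

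For each label that occurs, the set of $\omega_m$ producing it is exactly the side $C_m$ of its cell. For a uniform tuple, it follows that
$$\Pr[m\text{ is light and }C_m\text{ is not large}]\le3^{Q+K+1}e^{-JD/64}\le\frac14.$$
The last inequality uses $Q+K+1\le JD/100$ and $D\ge400$. The expected number of large sides is thus at least $n/4$.

**Step 5: completing the phase.** Lemma 2 provides a tuple and a unit vector $u\perp U$. Fix this tuple, and set $u_{t+1}=E_tu$ and $\tau_t=\tau$. Then (11) holds, $V_t$ is orthogonal to the earlier spaces, and $u_{t+1}$ is orthogonal to $\theta^1,\dots,\theta^{\tau_t}$.

If $\tau_t=K+1$, the output is orthogonal to $u_{t+1}$. By Step 1 and (13), the protocol then fails on an instance of $\mathcal F(H)$, a contradiction. Hence $\tau_t\le K$, and more than half of the group are heavy at the end of the phase.

Later phases leave rounds $1,\dots,\tau_t$ unchanged. The instance with $T$ phases therefore has the stated property. ∎

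### A.4 Proof of Theorem 1

**Upper bound.** For $C$ large, $K\ge N$ and $s\ge K/(2N)$. Since $N=\Theta_\kappa(\ell)$, Lemma 1 gives the bound for finite $q$. For $q=\infty$, use any finite number of levels with $\Gamma\le2$.

**Lower bound for $M<2^{22}$.** Here $\Phi=O(d\ell)$, and the counting argument of [9] suffices. The instances $f_m=\frac\mu{2M}\|\theta-\theta^*\|^2$ with $\|\theta^*\|\le G/\mu$ lie in $\mathcal F(H)$. By volume, they require at least $\varepsilon^{-d}$ different outputs. A protocol uploading at most $B$ bits has at most $3^{B+MK+1}$ transcripts. Thus $B\ge d\ell/2$ for $C$ large.

**Lower bound for $M\ge2^{22}$.** Let $T$ be the largest integer with $\lambda^T>2\varepsilon$. For $C$ large, $T=\Theta_\kappa(\ell)$, $1\le T\le\ell$, and (5) holds.

For $\beta\in[H,\log M]$, define
$$n(\beta)=\Big\lfloor\frac{MH}{100\beta}\Big\rfloor,\qquad J(\beta)=\Big\lceil\frac\beta{20}\Big\rceil.$$
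Then $1024^{J-1}\le\sqrt M\le n\le M/100$ and $J\le\beta$. Each of $10Jn/M$ and $(n/M)\log(M/n)$ is at most $H/10$. Any single group of size $n(\beta)$ and depth $J(\beta)$ is therefore a design. Moreover,
$$n(\beta)\ge\frac{MH}{200\beta},\qquad\frac{J(\beta)D}{200}\ge\frac{\beta d}{12000}.\tag{14}$$

Apply Lemma 3 with $\beta=H$. Whatever its widths, the protocol uploads at least
$$T\cdot\frac{n(H)}2\cdot\frac{Hd}{12000}=\Omega_\kappa(MdH\ell)\tag{15}$$
bits on some instance. This proves the theorem when $\Gamma<2$.

Now let $\Gamma\ge2$. Define
$$\beta_i=H\Gamma^i,\qquad w=\frac T{24000K},\qquad I_i=[w\beta_i,\ w\beta_i\Gamma),\qquad i=0,\dots,q.$$
These $q+1$ intervals are disjoint, so every client's menu misses at least one. Also $\sum_in(\beta_i)\le M/50$. Hence, for some $i$, at least $n(\beta_i)$ clients have no width in $I_i$. Choose the group among these clients, and apply Lemma 3 with $\beta=\beta_i$.

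At least $T/2$ phases last at most $2K/T$ rounds. By (14), in each such phase more than half of the group send a message of width at least $w\beta_i$. Their menus miss $I_i$, so these messages have width at least $w\beta_i\Gamma$. The total cost is at least
$$\frac T2\cdot\frac{n(\beta_i)}2\cdot w\beta_i\Gamma d=\Omega_\kappa\Big(MdH\,\frac{\ell^2\,\Gamma}K\Big).\tag{16}$$
Together, (15) and (16) give the lower bound. ∎

### A.5 Proof of Theorem 2

Take $T$ as in A.4.

(a) Apply Lemma 3 to one group with $\beta=\log M$. By (14), some client sends at least $d\log M/12000$ bits in each phase. Each phase therefore lasts at least $\log M/(12000\,b_{max})$ rounds. Summing over the $T$ phases proves the claim.

(b) Bound (15) holds for all widths, so assume $\Gamma\ge2$. Take $q+1$ disjoint groups, with
$$\beta_i=H\Gamma^i,\qquad n_i=\Big\lfloor\frac{MH}{100(q+1)\beta_i}\Big\rfloor,\qquad J_i=\Big\lceil\frac{\beta_i}{20}\Big\rceil,\qquad i=0,\dots,q.$$
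For $M$ large, $n_i\ge\sqrt M\ge1024^{J_i-1}$. Furthermore, $\sum_i10J_in_i/M\le H/10$. Since $n_i/M\le2^{-i}/100$,
$$\sum_i\frac{n_i}M\log\frac M{n_i}\le\sum_{i\ge0}\frac{2^{-i}(i+\log100)}{100}<\frac15\le\frac H{10}.$$
The groups thus form a design.

Assign the groups to phases cyclically. Each receives at least $T_0=\lfloor T/(q+1)\rfloor$ phases, and $T_0=\Omega_{\kappa,q}(\ell)$ for $C$ large. Apply Lemma 3, and define the intervals $I_i$ as in A.4 with $w=T_0/(24000K)$.

The run on the resulting instance uses at most $q$ widths, so it misses some $I_i$. Apply the count in (16) to $T_0$ phases of group $i$. It gives at least
$$\frac{T_0}2\cdot\frac{n_i}2\cdot w\beta_i\Gamma d=\Omega_{\kappa,q}\Big(MdH\,\frac{\ell^2\,\Gamma}K\Big)$$
bits. Together with (15), this proves (b). ∎

### A.6 Proof of Proposition 1

Use the notation of A.1. Given the past, the errors $e_m^t$ are independent and have mean zero. They satisfy
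$$\|e_m^t\|\le2^i\delta_t\le\max\{\delta_t,\ 2\eta\|\Delta_m^t\|\}.\tag{17}$$
Put $y_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $v_t=L^{-2}\,\mathbb E\sum_m\|e_m^t\|^2$. By contraction, (1), (6) and (17),
$$y_{t+1}\le(1-1/\kappa)^2y_t+v_t,\qquad v_t\le\frac{M\delta_t^2}{L^2}+4\eta^2\big(4y_t+4y_{t-1}+2v_{t-1}\big).$$

The bounds $y_t\le r_t^2$, $y_{t-1}\le4r_t^2$ and $v_{t-1}\le r_t^2$ hold at $t=0$. If they hold at $t$, then
$$v_t\le\frac{r_t^2}{8\kappa}+88\eta^2r_t^2=\frac{r_t^2}{4\kappa},\qquad y_{t+1}\le\Big((1-1/\kappa)^2+\frac1{4\kappa}\Big)r_t^2\le r_{t+1}^2.$$
Since $r_t\le2r_{t+1}$, all three bounds hold at $t+1$. This proves the accuracy claim.

The transmitted integer vector satisfies $\|z\|/\sqrt d\le1+1/\eta$. Its codeword therefore has at most $d(2+2\log(2+1/\eta))$ bits.

It remains to encode $i$. By (6) and (17), the quantity
$$\|\theta_t-\theta^*\|+\|\theta_{t-1}-\theta^*\|+\frac1L\sum_m\|e_m^{t-1}\|+\frac G\mu$$
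starts at no more than $4G/\mu$, bounds every $\|\Delta_m^t\|/L$, and grows by a factor at most $5M$ per step on every sample path. Hence $i=O_\kappa(\ell\log M)$, which fits in $d$ bits. The single width $\lceil3+2\log(2+1/\eta)\rceil$ suffices. ∎
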